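# Program Evaluation without Labeled Images: Sharp Lower Bounds from Predicting the Treatment

Claude

*Autonomous unpublished manuscript*

**Abstract**

Estimating treatment effects from remotely sensed variables (RSVs), such as satellite images, usually requires images linked to true outcomes and a relationship that carries over to the experiment. We ask what an experiment reveals without either. We assume that the treatment affects the RSV only through economic variables, that it raises them in the likelihood ratio order, and that their untreated dispersion is known. We derive sharp lower bounds on the average treatment effect, which depend on the images only through how well they predict the treatment. When a single continuous outcome generates the image, the bound combines the ROC curve of the treatment classifier with an unlinked survey. It is never below the effect on calibrated predictions, and it equals the true effect when the image determines the outcome. When the image also reflects other channels and unobserved traits, and dispersion given those traits is known, the sharp bound is an explicit $f$-divergence between treated and control images. For independent log-concave channels it does not deteriorate with their number. With independently sampled units, we give finite-sample lower confidence bounds that allow any learning algorithm and arbitrarily dependent imaging errors.

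## 1 Introduction

Satellite images and phone records promise to evaluate programs whose outcomes are too costly to survey. In practice, the promise depends on ground truth. The researcher needs a labeled sample in which each image is linked to a measured outcome, and must assume that what is learned there applies to the experiment. Rambachan, Singh and Viviano (2024), henceforth RSV24, showed which assumption suits a post-outcome variable: the distribution of the image given the outcome must be stable across the two samples.

Both requirements can fail. Surveys withhold or displace coordinates to protect respondents. Where labels exist, they often come from another region, season or satellite. Moreover, terrain and infrastructure affect both outcomes and images, so the image can depend on the treatment given the outcome even when the treatment acts only through the outcome.

Our research question is what can be learned about the size of a treatment effect with no labeled image at all. We start from an observation of RSV24: a randomized treatment becomes predictable from a post-outcome image. They use this fact to improve precision. We show that it also measures the effect. An image cannot predict the treatment better than the economic variables behind it, and for those variables to predict the treatment well, they must have moved far relative to their dispersion.

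Our primary contribution is to make this argument sharp. We maintain that the treatment raises the relevant variables in the likelihood ratio order. Suppose first that a single continuous outcome generates the image. Let $S_0$ be its survival function without treatment, and let $\rho$ be the ROC curve of the best classifier of treatment from images. Then the average treatment effect $\theta$ satisfies

$$\theta\ \ge\ \int\{\rho(S_0(y))-S_0(y)\}\,dy,$$

and no larger bound is valid (Theorem 3.1). The sensor is unrestricted and there is no inverse problem to solve. The bound is at least as large as the estimand of common practice, which plugs in calibrated predictions of the outcome. In this model, discarding the links between images and outcomes therefore gives an answer at least as close to the truth as their customary use.

We then let the treatment reach the image through many channels, and let unobserved traits affect the channels, the treatment effect and the sensor arbitrarily. The researcher specifies the possible untreated distributions of the channels given those traits. For any such family satisfying a positivity and a richness condition, the sharp lower bound is an $f$-divergence between the two arms' images, and we give its generator (Theorem 3.2). For independent channels, we characterize exactly when the bound's generating profile is unaffected by their number; log-concavity suffices (Theorem 3.3).

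Next, we turn to inference. Suppose units are sampled independently. The researcher may inspect the entire map, with arbitrary blur and correlated errors, and may retrain any algorithm while ranking the units. If each unit is ranked before its own assignment is revealed, then every monotone rank statistic is stochastically smaller than under the ideal ranking (Theorem 4.1). This gives finite-sample confidence bounds. Under boundedness conditions and independent images, they approach the sharp bounds at the classifier's error plus $n^{-1/2}$ (Theorem 4.2).

These results have a price. They are one-sided, so they can show that benefits exceed costs but not the reverse. They also need a monotonicity assumption that RSV24 do not. We prove that in the single-outcome model there is no informative upper bound, and that first-order dominance cannot replace the likelihood ratio order.

**Related Work:** RSV24, including their 2026 revision, point identify effects from a stable labeled sample. Li (2026) derives sharp sets when a linked validation sample is compatible with the target conditional on some variables. Prediction-powered inference (Angelopoulos et al., 2023) uses labels from the target population. We use no linked observations.

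D'Haultfœuille, Gaillac and Maurel (2025) use the convex order and Strassen's theorem to combine unlinked samples, and we use the same tools. There, dispersion caps a regression coefficient, and the basic identified set contains zero. Here it puts a floor under an effect. Henry, Kitamura and Salanié (2014) and Scott, Blanchard and Handy (2013) study finite mixtures without labels. Ludwig, Mullainathan and Spiess (2017) predict the treatment to test for any effect. Kwon and Roth (2024) use total variation to test whether a mediator accounts for an effect. For binary outcomes, Theorem 3.2 reduces to a total variation bound of that kind.

Several ingredients are classical. Theorem 3.1 applies the comparison of experiments of Blackwell (1953) and Lehmann (1988), and its formula is a distorted expectation (Yaari, 1987). Lemma A.2 adapts the criterion of Bobkov (1997b) for isoperimetry under uniform enlargement; see also Barthe and Huou (2014). Guessing randomized bits to bound a distinguishability parameter is the idea behind one-run privacy audits (Steinke, Nasr and Jagielski, 2023; Mahloujifar, Melis and Chaudhuri, 2024). Revealing masked assignments sequentially follows Lei and Fithian (2018) and Duan, Ramdas and Wasserman (2022), and the interchange step in Theorem 4.1 goes back to Savage (1956). To our knowledge, the sharp bounds on treatment effects and the domination theorem for adaptive rankings are new.

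## 2 Setup and Identifying Assumptions

Each unit has a treatment $D\in\{0,1\}$, unobserved pre-treatment traits $U$, and potential values $Z(0),Z(1)\in\mathbb R^p$ of a vector of economic variables that we call *channels*. Its potential outcomes are $Y(d)=m(Z(d),U)$. Write $Z=Z(D)$, $Y=Y(D)$ and $V=(Z,U)$. The RSV is $R$. All variables take values in standard Borel spaces.

Let $Q_d$ be the law of $(Z(d),U)$, let $P_d$ be the law of $R$ given $D=d$, and let $\mathbb E_d$ denote expectation in arm $d$. Table 1 summarizes the data. Observed strata can be handled by applying the results within each stratum.

| Source | Treatment $D$ | Outcomes or channels | RSV $R$ |
|---|---|---|---|
| Experiment | ✓ | × | ✓ |
| Survey of the untreated population | not needed | ✓ | × |

Table 1: The data environment. No unit has both an outcome and an image.

### 2.1 Causal Estimand

We assume that $Y(0)$ and $Y(1)$ have finite means given $U$. The target is

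$$\theta:=\mathbb E[\theta_U],\qquad \theta_U:=\mathbb E[Y(1)\mid U]-\mathbb E[Y(0)\mid U],$$

which is the usual average treatment effect whenever the unconditional means exist.

In the **single-channel case**, $U$ is absent, $p=1$ and $Y=Z$. We then write $F_d$ for the law of $Y(d)$, and take $F_0$ as known from the survey.

**Example 1** (Cash transfers). Transfers are randomized across villages, and $R$ is a satellite image. A national survey gives the distribution of village consumption, but no coordinates. If images respond only to consumption, we are in the single-channel case. If they respond separately to farm income, wage income and soil quality, the two incomes are channels and soil quality belongs to $U$. ▲

### 2.2 Identifying Assumptions

**Assumption 1** (Randomization and common support). $D\perp\!\!\!\perp(U,Z(0),Z(1))$, both arms have positive probability, and $Q_1$ has a density $w$ with respect to $Q_0$.

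**Assumption 2** (Post-outcome RSV). $R\perp\!\!\!\perp D\mid Z,U$.

In the single-channel case, this is the no-direct-effect assumption of RSV24. In general it allows $R$ to depend on $D$ given $Y$. We call the conditional law of $R$ given $V$ the *sensor*, and leave it unrestricted.

**Assumption 3** (Monotone likelihood ratio). $w(z,U)$ is nondecreasing in each coordinate of $z$.

In the single-channel case, this says that the probability of having been treated rises with the outcome. It holds if $Y(1)=Y(0)+\Delta$, where $\Delta\ge0$ is independent of $Y(0)$ and $Y(0)$ has a positive log-concave density on $\mathbb R$. It is invariant to increasing transformations, so it covers independent proportional gains in lognormal consumption, including partial take-up.

For the general case, call a pair $(\mu,m)$, consisting of a law on $\mathbb R^p$ and a $\mu$-integrable function, a *baseline model*. Call a Borel set *increasing* if its indicator is nondecreasing.

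**Assumption 4** (Known dispersion). Almost surely, the law of $Z(0)$ given $U$, together with $m(\cdot,U)$, belongs to a known family $\mathcal B$ of baseline models. For every $(\mu,m)\in\mathcal B$ and increasing $A$, $\operatorname{Cov}_\mu(1_A,m)\ge0$. The probabilities $\mu(A)$ of such sets include arbitrarily small positive values.

When $U$ is absent, a survey of the channels reveals the baseline model. When $U$ is present, $\mathcal B$ describes dispersion among units with the same traits, which a single cross-section does not reveal. It must then come from panel evidence on shocks, or be varied in a sensitivity analysis. A binary outcome will need no such input.

### 2.3 Predictability of the Treatment and Dispersion of the Outcome

Let $\ell=dP_1/dP_0$. The *ROC curve* of the images is

$$\rho(u):=\sup\{\mathbb E_1\tau(R):\ 0\le\tau\le1,\ \mathbb E_0\tau(R)\le u\},\qquad u\in[0,1].$$

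It is identified by the experiment. It is concave and continuous, with $\rho(0)=0$ and $\rho(1)=1$. Define $\rho_V$ in the same way with $V$ in place of $R$.

For a law $F$ with finite mean $\bar F$, let $S_F=1-F$ and $q_F(u)=F^{-1}(1-u)$. Its *dispersion profile* is

$$C_F(u):=\int_0^u\{q_F(v)-\bar F\}\,dv .$$

This is the largest covariance that a variable with law $F$ can have with an event of probability $u$. It is concave and continuous, and vanishes at $0$ and $1$. Finally, define

$$\Theta(F,\rho):=\int_{\mathbb R}\{\rho(S_F(y))-S_F(y)\}\,dy=\int_0^\infty C_F\big(P_0(\ell>t)\big)\,dt. \tag{1}$$

Lemma A.1 proves the second equality. The two forms show that $\Theta$ increases with both $\rho$ and $C_F$.

## 3 Main Result

### 3.1 Special Case: A Single Channel

Write $S_d=S_{F_d}$. The argument has three steps.

**Step 1: Images are less informative than outcomes.** By Assumption 2, any classifier based on $R$ can be simulated from $Y$. Hence $\rho\le\rho_V$.

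**Step 2: The best use of the outcome is a threshold.** By Assumption 3 and the Neyman–Pearson lemma, $S_1(y)=\rho_V(S_0(y))$.

**Step 3: Integrate.** Since $\theta=\int(S_1-S_0)\,dy$,

$$\theta=\Theta(F_0,\rho_V)\ge\Theta(F_0,\rho). \tag{2}$$

For a continuous outcome, these steps exhaust the information in the data.

**Theorem 3.1.** *Suppose Assumptions 1–3 hold in the single-channel case, and $F_0$ is continuous with upper endpoint $\bar y\le\infty$.*

1. *A law $F_1$ with finite mean is compatible with $(F_0,P_0,P_1)$ if and only if $S_1=\varrho\circ S_0$ for a continuous concave $\varrho:[0,1]\to[0,1]$ with $\varrho(0)=0$ and $\varrho\ge\rho$.*
2. *The identified set for $\theta$ is $[\Theta(F_0,\rho),\ \bar y-\bar F_0)$.*
3. *$\theta=\Theta(F_0,\rho)$ if and only if $\ell(R)=w(Y)$ almost surely. This holds whenever $Y$ is a function of $R$.*

*Proof.* See Appendix A.2. □

The law with survival function $\rho\circ S_0$ is the least element of the identified set under first-order dominance. It therefore gives the sharp lower bound for every quantile effect and every increasing welfare criterion at once.

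Common practice reports the effect on a predicted outcome $h(R)$. The next result compares the two approaches.

**Corollary 3.1.** *In the setting of Theorem 3.1, let $h(R)$ be integrable in both arms and calibrated in the control population: $\mathbb E_0[Y\mid h(R)]=h(R)$. Then*

$$\mathbb E_1h(R)-\mathbb E_0h(R)\ \le\ \Theta(F_0,\rho)\ \le\ \theta.$$

*Proof.* See Appendix A.2. □

The corollary covers the ideal predictor $\mathbb E_0[Y\mid R]$, which would take unlimited labeled data to learn.

**Example 2** (Gaussian outcome). Let $Y(d)\sim N(\theta d,\sigma^2)$ with $\theta>0$. Let $R$ equal $Y$ plus independent Gaussian noise, with correlation $r$ between $R$ and $Y$ in each arm. Then $\rho(u)=\Phi(\Phi^{-1}(u)+r\theta/\sigma)$. Common practice recovers $r^2\theta$, whereas the bound is $r\theta$. With $r^2=1/2$, these are 50% and 71% of the effect. ▲

Assumption 3 is exactly what the bound requires.

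**Proposition 3.1.** *Suppose Assumptions 1 and 2 hold in the single-channel case, with $F_0$ continuous.*

1. *If no version of $w$ is nondecreasing, then $\Theta(F_0,\rho)>\theta$ for the sensor $R=Y$.*
2. *If Assumption 3 is weakened to $S_1\ge S_0$, the infimum of the identified set is zero whenever $\Theta(F_0,\rho)<\infty$.*

*Proof.* See Appendix A.2. □

### 3.2 General Identification Result

With unobserved traits, the bound (2) can fail. An image may reveal which units were likely to respond, and so predict the treatment better than the outcome does. The general bound depends on $\mathcal B$ only through the function

$$J(u):=\inf\{\operatorname{Cov}_\mu(1_A,m):\ (\mu,m)\in\mathcal B,\ A\text{ increasing},\ \mu(A)=u\},$$

with $\inf\emptyset=\infty$. Let $\psi$ be the greatest convex function on $[0,\infty)$ such that

$$\psi(x)=0\ \text{ for }x\le1,\qquad \psi(x)\le x^2J(1/x)\ \text{ for }x>1. \tag{3}$$

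It is finite by Assumption 4.

**Theorem 3.2** (Sharp bound with many channels and unobserved traits). *Under Assumptions 1–4,*

$$\theta\ \ge\ \mathbb E_0\,\psi(\ell(R)).$$

*The bound is sharp given $(P_0,P_1)$ and $\mathcal B$. That is, for any $P_1\ll P_0$ and $\varepsilon>0$, some data-generating process satisfies Assumptions 1–4, produces $(P_0,P_1)$, and has $\theta\le\mathbb E_0\psi(\ell(R))+\varepsilon$.*

*Proof.* See Appendix A.3. □

To interpret (3), consider a program that moves every unit of some type into an increasing set of baseline probability $1/x$. It produces the likelihood ratio $x$ on that set, and its effect is at least $xJ(1/x)$. The proof shows that every monotone program is a mixture of such programs. It also shows that the least favorable way to explain the images is to run different ones for different hidden types.

A simple consequence uses only classification accuracy. Let $\gamma=\inf_{0<u<1}J(u)/\{u(1-u)\}$, and let $\mathrm{acc}$ be the highest balanced accuracy with which $D$ can be predicted from $R$. Since $\gamma(x-1)_+$ satisfies (3) and $\mathbb E_0(\ell-1)_+=2\,\mathrm{acc}-1$,

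$$\theta\ \ge\ \gamma\,(2\,\mathrm{acc}-1). \tag{4}$$

**Example 3** (Binary outcome). Let $Y=Z$ and let $\mathcal B$ contain all Bernoulli laws. Then $J(u)=u(1-u)$ and $\psi(x)=(x-1)_+$. The sharp bound is $2\,\mathrm{acc}-1$, and no survey is needed. ▲

**Example 4** (Gaussian shocks). Let $Y=Z$ be Gaussian given $U$ when untreated, with arbitrary mean and standard deviation at least $\sigma$. Then $J(u)=\sigma\phi(\Phi^{-1}(u))$. The ratio $\phi(z)/[\Phi(z)\{1-\Phi(z)\}]$ is the sum of the normal hazard at $z$ and at $-z$. The hazard is convex (Sampford, 1953), so the ratio is smallest at $z=0$. Hence $\gamma=\sigma\sqrt{8/\pi}$, and $\psi(x)=\gamma(x-1)$ on $[1,2]$. Thus (4) is the sharp bound whenever $\ell\le2$. An accuracy of 55% implies an effect of at least $0.159\sigma$. ▲

### 3.3 The Number of Channels

One might fear that many small changes could jointly make the treatment visible while adding up to almost nothing. We now determine when this cannot happen. Call $F$ *contracting* if, for all $a,b\in[0,1]$,

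$$C_F(ab)\le aC_F(b)+bC_F(a),\qquad C_F(1-ab)\le aC_F(1-b)+bC_F(1-a). \tag{5}$$

The top fraction $a$ of $F$ has profile $b\mapsto\{C_F(ab)-bC_F(a)\}/a$, and similarly for the bottom fraction. So (5) says that truncating $F$ from one side never raises its dispersion.

Let $\mathcal B_p(F)$ consist of the baseline models in which the $p$ channels are independent, each has a finite mean and a profile at least $C_F$, and $m(z)-\sum_jz_j$ is nondecreasing. In Example 1, $m$ is total income and $F$ describes its least dispersed source.

**Theorem 3.3.** *Let $F$ be continuous with finite mean.*

1. *For $\mathcal B=\mathcal B_p(F)$, the following are equivalent: $J=C_F$ for every $p$; $J=C_F$ for $p=2$; $F$ is contracting. Every $F$ with a log-concave density is contracting.*
2. *Let $\mathcal B$ be the single model $Z(0)\sim N(\nu,\Sigma)$, $m(z)=\beta^\top z$, with $\Sigma$ nonsingular. If $\kappa:=\min_j(\Sigma\beta)_j/\sqrt{\Sigma_{jj}}>0$, then $J=C_F$ for $F=N(0,\kappa^2)$.*
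3. *Suppose Assumptions 1–4 hold and $U$ is absent. In the setting of part 1 with $F$ contracting, or of part 2, $\theta\ge\Theta(F,\rho)$, and this bound is attained.*

*Proof.* See Appendix A.4. □

Suppose the outcome is one of several jointly Gaussian channels, all positively correlated with it. By parts 2 and 3, the sharp bound is the single-channel bound multiplied by the smallest of those correlations.

**Remark 1** (What labels add). Take a binary outcome with prevalences $0<p_0\le p_1<1$, where $p_0$ is known. Suppose a labeled sample identifies the laws $K_0\ne K_1$ of an image $R^o$ given $Y$. Let $\eta=dK_1/d(K_0+K_1)$, and let $Z$ be the increasing affine function of $\eta(R^o)$ with $\mathbb E[Z\mid Y]=Y$. Let $G$ be the law of $Z$ at prevalence $p_0$.

Suppose the experiment's image is $R^o$ passed through an arbitrary unknown distortion that does not otherwise depend on $(D,Y)$. The likelihood ratio of $R^o$ between arms is a nondecreasing function of $Z$, and the effect on $Z$ is $\theta$. Applying (2) to $Z$ gives $\theta\ge\Theta(G,\rho)$, with equality when there is no distortion. Our formula thus returns the estimand of RSV24 under their assumptions, and remains a valid bound when the sensor degrades. □

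**Remark 2** (Sign and testability). In the single-channel case, if $w$ is monotone in an unknown direction, Theorem 3.1 applies to either $Y$ or $-Y$. This bounds the magnitude of the effect. The sharpness results also show that Assumption 2 cannot be checked from these data. A visible trace of the program that bypasses the channels, such as a signboard, would inflate the bounds. Such features should be masked, since Assumption 2 is needed only for the part of the image that is used. □

## 4 Estimation and Inference

Consider $n$ units, of which $n_1$ are treated completely at random and $n_0=n-n_1$ are controls. The researcher observes a *map* $M$, which contains all imagery and need not separate into one image per unit.

**Assumption 5** (Post-outcome map). Given the assignments, $V_1,\dots,V_n$ are independent with $V_i\sim Q_{D_i}$. Moreover, $M\perp\!\!\!\perp(D_1,\dots,D_n)\mid V_1,\dots,V_n$.

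This permits blur across units, shared cloud cover and global image processing.

A *blind ranking* is built in $n$ steps. At each step the researcher chooses an unranked unit and an unused rank, and only then learns that unit's assignment. Each choice may depend on $M$, on the assignments already revealed, and on independent randomization. The researcher may, for instance, retrain a neural network after every step.

Let $X_k$ be the assignment of the unit given rank $k$, where rank 1 is the top. Let $X^*$ be the corresponding sequence when units are ranked by decreasing $w(V_i)$, with ties broken at random. For binary sequences with the same total, write $x\preceq x'$ if $\sum_{j\le k}x_j\le\sum_{j\le k}x'_j$ for every $k$.

**Theorem 4.1** (Domination of blind rankings). *Under Assumptions 1 and 5, for every blind ranking and every $\preceq$-nondecreasing function $\Psi$, which may depend on $V_1,\dots,V_n$,*

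$$\mathbb E[\Psi(X)\mid V_1,\dots,V_n,M]\ \le\ \mathbb E[\Psi(X^*)\mid V_1,\dots,V_n].$$

*Proof.* See Appendix A.5. □

In the single-channel case under Assumption 3, ranking by the true outcomes gives the same conditional law as $X^*$. A lower confidence bound that is nondecreasing in the rank sequence is therefore valid for every sensor and blind ranking if and only if it is valid with surveyed outcomes. Algorithm 1 gives one such bound.

**Algorithm 1** Lower confidence bounds without labels

**Require:** A level $\alpha$. For step 4, the empirical survival function $\hat S$ of $n_s$ independent draws from $F$.

1. Construct a blind ranking. Let $\hat\rho(j)$ be the fraction of treated units ranked above the $j$th highest control, with $\hat\rho(j)=0$ for $j\le0$.
2. Set $\varepsilon_k=\sqrt{\log(6/\alpha)/(2n_k)}$ for $k\in\{0,1,s\}$. If $F$ is known, set $\hat S=S_F$ and $\varepsilon_s=0$.
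3. Form $\underline\rho(u)=\max\{u,\ \hat\rho(\lfloor n_0(u-\varepsilon_0)\rfloor)-\varepsilon_1\}$.
4. Without unobserved traits, report
$$L_1=\int\inf\{\underline\rho(u)-u:\ u\in[0,1],\ |u-\hat S(y)|\le\varepsilon_s\}\,dy.$$
5. With unobserved traits, report
$$L_2=\int_{[1,\infty)}\sup_{u\in[0,1]}\{\underline\rho(u)-tu\}\,d\psi'(t),$$
where $\psi'$ is the right derivative of $\psi$.

**Theorem 4.2.** *Let Assumptions 1, 3 and 5 hold.*

1. *In the single-channel case with $F=F_0$, or in the setting of Theorem 3.3(3), $\mathbb P(L_1\le\theta)\ge1-\alpha$. Under Assumption 4, $\mathbb P(L_2\le\theta)\ge1-\alpha$. Both statements hold for all sample sizes and blind rankings.*
2. *Suppose also that $M=(R_1,\dots,R_n)$, with the $R_i\sim P_{D_i}$ independent given the assignments, and that $\ell\le\Lambda$. Rank units by a score $s(R)$ trained on separate data, breaking ties at random. Set*
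$$\delta=\mathbb E_0|s(R)-\ell(R)|+2\varepsilon_1+\Lambda(2\varepsilon_0+1/n_0).$$
*With probability at least $1-\alpha$ given the score, $L_2\ge\mathbb E_0\psi(\ell)-\psi'(\Lambda)\delta$. If $F$ is supported on an interval of length $B$, then on the same event $L_1\ge\Theta(F,\rho)-B(\delta+2\Lambda\varepsilon_s)$.*

*Proof.* See Appendix A.6. □

A poor classifier makes the bounds conservative but never invalid. With a consistent classifier, they reach the limit of what can be learned. By sharpness, a confidence bound that is valid over one of our models exceeds that model's sharp bound with probability at most $\alpha$.

## A Proofs of Main Results

### A.1 Preliminaries

Unless stated otherwise, the laws of $\ell=\ell(R)$ and $w=w(V)$ are taken in the control arm. By the Neyman–Pearson lemma, $\rho'$ is the decreasing rearrangement of $\ell$. Hence

$$\rho(u)=\int_0^\infty\min\{u,P_0(\ell>t)\}\,dt,\qquad \mathbb E_0(\ell-t)_+=\max_u\{\rho(u)-tu\}. \tag{6}$$

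The same identities link $\rho_V$ and $w$. Both variables have mean one and both curves are concave. So $\rho_V\ge\rho$ if and only if $w$ dominates $\ell$ in the convex order.

**Lemma A.1.**

1. *The two integrals in (1) are equal.*
2. *Under Assumptions 1 and 2, $\ell=\mathbb E_0[w\mid R]$ and $\rho\le\rho_V$.*
3. *Given $Q_1\ll Q_0$ and $P_1\ll P_0$ with $\rho_V\ge\rho$, some sensor maps $Q_d$ to $P_d$ for both $d$.*

*Proof.* For part 1, let $\xi$ be uniform on $(0,1)$. Then

$$C_F(u)=\operatorname{Cov}(1\{\xi<u\},q_F(\xi))=\int[\min\{u,S_F(y)\}-uS_F(y)]\,dy.$$

Substitute $u=P_0(\ell>t)$ and integrate over $t$. The integrand is nonnegative, so Tonelli's theorem, (6) and $\mathbb E_0\ell=1$ give the claim.

For part 2, the sensor is common to both arms, so $(V,R)$ has density $w(V)$ in the treated arm relative to the control arm. Thus $\ell=\mathbb E_0[w\mid R]$, and Jensen's inequality gives the convex order.

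For part 3, we use Strassen's (1965) theorem: if $W$ dominates $L$ in the convex order, they can be coupled so that $\mathbb E[W\mid L]=L$. Take such a coupling with the laws of $w$ and $\ell$. Draw $R$ from $P_0$ conditional on $\ell(R)=L$, independently of $W$ given $L$. Then $R\sim P_0$ and $\mathbb E[W\mid R]=\ell(R)$.

Let the sensor at $v$ be the law of $R$ given $W=w(v)$. It maps $Q_0$ to $P_0$. Under $Q_1$, it gives a set $E$ probability $\mathbb E[W1_E(R)]=\mathbb E[\ell(R)1_E(R)]=P_1(E)$. □

### A.2 Proofs for Section 3.1

*Proof of Theorem 3.1.* For part 1, necessity follows from Steps 1 and 2 with $\varrho=\rho_V$. Conversely, take $\varrho$ as stated. Since $S_0(Y)$ is uniform under $F_0$, the law with survival function $\varrho\circ S_0$ has the nondecreasing density $w(y)=\varrho'(S_0(y))$ with respect to $F_0$. Its ROC curve is $\varrho\ge\rho$, so Lemma A.1(3) supplies a sensor.

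For part 2, the choice $\varrho=\rho$ attains the lower endpoint, which is finite by (2). The choice $\varrho(u)=\min\{1,\rho(u)+u/\epsilon\}$ gives a finite effect. That effect is at least $C_{F_0}(\epsilon)/\epsilon$, which tends to $\bar y-\bar F_0$ as $\epsilon\downarrow0$. Convex combinations fill the interval. The upper endpoint is excluded because $F_1\ll F_0$ has no atom at $\bar y$.

For part 3, equality in (2) holds if and only if $\rho_V\circ S_0=\rho\circ S_0$ almost everywhere. By continuity, this means $\rho_V=\rho$, so that $w$ and $\ell$ have the same law. In that case the conditional Jensen inequality for the strictly convex function $\sqrt{1+x^2}$ is an equality, which forces $w=\mathbb E_0[w\mid R]=\ell$. The converse is immediate. If $Y$ is a function of $R$, then $\mathbb E_0[w\mid R]=w$. □

*Proof of Corollary 3.1.* Let $G$ be the control law of $h(R)$. Since $P_1(h>y)\le\rho(P_0(h>y))$, integration over $y$ gives $\mathbb E_1h-\mathbb E_0h\le\Theta(G,\rho)$. Let $E$ be the event that $h$ lies in its top fraction $u$, with ties broken independently. Calibration gives $C_G(u)=\operatorname{Cov}_0(1_E,h)=\operatorname{Cov}_0(1_E,Y)\le C_{F_0}(u)$. Now apply the second form of (1). □

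*Proof of Proposition 3.1.* For part 1, $R=Y$ gives $S_1\le\rho\circ S_0$, and both sides are continuous. If $\theta=\Theta(F_0,\rho)$, they coincide, and $\rho'\circ S_0$ is a nondecreasing version of $w$.

For part 2, set $\varrho_k(u)=\{j+\rho(ku-j)\}/k$ on $[j/k,(j+1)/k]$, for $j=0,\dots,k-1$. Let $S_1=\varrho_k\circ S_0$. Then $S_1\ge S_0$. The density $\varrho_k'\circ S_0$ has the same law as $\ell$, so $\rho_V=\rho$ and a sensor exists. Since $\rho$ is the ROC curve of this pair, $\varrho_k\le\rho$. Hence $0\le\varrho_k(u)-u\le\min\{1/k,\rho(u)-u\}$, and the effect tends to zero by dominated convergence. □

### A.3 Proof of Theorem 3.2

**1. The bound is valid.** Condition on $U$ and let $(\mu,m)$ be the baseline model. Since $U$ has the same law in both arms, $w=w(\cdot,U)$ is the conditional density of $Z(1)$ with respect to $\mu$. The sets $A_t=\{w>t\}$ are increasing. Their probabilities $T(t)=\mu(A_t)$ integrate to one over $t\ge0$. By Fubini's theorem,

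$$\theta_U=\int_0^\infty\operatorname{Cov}_\mu(1_{A_t},m)\,dt. \tag{7}$$

Omitting the $t$ with $T(t)=0$, we have $\mu$-almost everywhere

$$w=\int\frac{1_{A_t}}{T(t)}\,T(t)\,dt.$$

This expresses $w$ as an average under the probability measure $T(t)\,dt$. By Jensen's inequality, $\psi(0)=0$ and (3),

$$\mathbb E_\mu\psi(w)\le\int T(t)^2\,\psi\big(1/T(t)\big)\,dt\le\int\operatorname{Cov}_\mu(1_{A_t},m)\,dt=\theta_U.$$

Averaging over $U$ and applying Lemma A.1(2) gives $\theta\ge\mathbb E_0\psi(w)\ge\mathbb E_0\psi(\ell)$.

**2. Countably many programs generate $\psi$.** Let $\mathcal G\subset[1,\infty)\times[0,\infty)$ consist of the points

$$\big(1/\mu(A),\ \operatorname{Cov}_\mu(1_A,m)/\mu(A)^2\big),$$

for $(\mu,m)\in\mathcal B$ and increasing $A$ with $\mu(A)>0$. It contains $(1,0)$, from $A=\mathbb R^p$, and its first coordinates are unbounded. Choose a countable dense subset $\{(x_k,c_k)\}$ containing $(1,0)$, and let $(\mu_k,m_k,A_k)$ generate its $k$th point.

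For $x\ge1$, let $\psi_0(x)$ be the infimum at $x$ of the chords between these points that span $x$. This is the lower boundary of their convex hull. It is finite, convex and nonnegative, with $\psi_0(1)=0$. Hence it is continuous on $[1,\infty)$, and remains convex when extended by zero to $[0,1]$.

By continuity and density, $\psi_0$ lies below all of $\mathcal G$. So it satisfies (3), and $\psi_0\le\psi$. Conversely, $\psi$ is convex and lies below $\mathcal G$, so it lies below every chord. Thus $\psi_0=\psi$.

**3. The bound is sharp.** Draw $R\sim P_0$ and define a variable $W$ as follows.

- If $\ell(R)\ge1$, take the first chord, in a fixed enumeration, whose value at $\ell(R)$ is at most $\psi(\ell(R))+\varepsilon$. Select one of its endpoints $(x_k,c_k)$ at random so that $W=x_k$ has conditional mean $\ell(R)$.
- If $\ell(R)<1$, select the point $(1,0)$ and set $W=1$ with probability $\ell(R)$. Otherwise select no point and set $W=0$.

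Then $\mathbb E[W\mid R]=\ell(R)$. Let $\pi_k$ be the probability that point $k$ is selected. We have

$$\sum_kx_k\pi_k=\mathbb EW=1,\qquad\sum_kc_k\pi_k\le\mathbb E_0\psi(\ell)+\varepsilon.$$

Now let $U=k$ with probability $x_k\pi_k$. Given $U=k$, use the baseline model $(\mu_k,m_k)$, and let $Z(1)$ have density $x_k1_{A_k}$ with respect to $\mu_k$. Randomize $D$ independently. Assumptions 1, 3 and 4 hold.

In the control arm, $\mathbb P(U=k,Z\in A_k)=\pi_k$. So $w$ has the law of $W$, which dominates $\ell$ in the convex order. Lemma A.1(3) supplies a sensor that satisfies Assumption 2 and produces $(P_0,P_1)$. Finally,

$$\theta=\sum_kx_k\pi_k\cdot x_k\operatorname{Cov}_{\mu_k}(1_{A_k},m_k)=\sum_k\pi_kc_k\le\mathbb E_0\psi(\ell)+\varepsilon.\qquad\square$$

### A.4 Proof of Theorem 3.3

Write $C=C_F$, and let $|\cdot|$ denote Lebesgue measure on sets.

**Lemma A.2.** *If $F$ is contracting, every nonincreasing $g:[0,1]\to[0,1]$ satisfies*

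$$C\Big(\int_0^1g\Big)\le\int_0^1C(g(v))\,dv+\int_0^1C(|\{g>t\}|)\,dt.$$

*Proof.* By continuity of $C$ and bounded convergence, it suffices to treat step functions $g(v)=\sum_{k=0}^N\lambda_k1\{v<k/N\}$, where $\lambda$ is a probability vector. The last integral equals $\sum_k\lambda_kC(k/N)$, so the right side is concave in $\lambda$.

Fix $\int g=u$. The minimum over the resulting polytope is attained at a vertex, which has at most two nonzero weights. We may therefore take $g(v)=(1-b)1\{v<s\}+b1\{v<s'\}$ with $s\le s'$ and $0<b<1$. The right side becomes

$$(s'-s)C(b)+(1-b)C(s)+bC(s').$$

For fixed $b$, this is concave on the segment $\{0\le s\le s'\le1:(1-b)s+bs'=u\}$. At an endpoint of the segment, one of three cases holds.

- If $s=s'$, the value is $C(u)$.
- If $s=0$, the value is $s'C(b)+bC(s')\ge C(bs')=C(u)$, by the first inequality in (5).
- If $s'=1$, the value is $(1-s)C(b)+(1-b)C(s)\ge C(1-(1-s)(1-b))=C(u)$, by the second. □

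**Part 1.** A half-space in a channel with law $F$, together with $m(z)=\sum_jz_j$, shows that $J\le C$ for every $p$.

Suppose $F$ is contracting. Take a model in $\mathcal B_p(F)$ and an increasing set $A$. Represent channel $j$ as $Z_j=q_j(\xi_j)$, where $q_j$ is its upper quantile function and the $\xi_j$ are independent uniforms. Let $C_j\ge C$ be its profile.

Put $g_j=\mathbb P(Z\in A\mid\xi_1,\dots,\xi_j)$, which is nonincreasing in $\xi_j$. Conditional on $\xi_{<j}$, its level sets are initial intervals. Decomposing it into these sets and applying Lemma A.2,

$$\operatorname{Cov}(g_j,Z_j\mid\xi_{<j})=\int_0^1C_j(|\{g_j>t\}|)\,dt\ \ge\ C(g_{j-1})-\mathbb E[C(g_j)\mid\xi_{<j}].$$

The left side has expectation $\operatorname{Cov}(1_A,Z_j)$. Summing over $j$, the right side telescopes to $C(\mu(A))$, because $g_0=\mu(A)$ and $C(g_p)=C(1_A)=0$.

By Harris's (1960) inequality, nondecreasing functions of independent variables have nonnegative covariance. Hence $\operatorname{Cov}(1_A,m)\ge\sum_j\operatorname{Cov}(1_A,Z_j)\ge C(\mu(A))$, and $J=C$.

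Conversely, suppose $J=C$ for $p=2$. Take two independent channels with law $F$, and let $m$ be their sum. The set $\{\xi_1<a,\ \xi_2<b\}$ is increasing in $Z$, has probability $ab$, and has covariance $bC(a)+aC(b)$ with $m$. The complement of $\{\xi_1>1-a,\ \xi_2>1-b\}$ is increasing in $Z$, has probability $1-ab$, and has covariance $bC(1-a)+aC(1-b)$. This gives (5).

Finally, let $F$ have a log-concave density $f$. The function $k=f\circ q_F$ is positive on $(0,1)$. It is concave because $k'=-(\log f)'\circ q_F$ is nonincreasing. Hence $k(av)\ge ak(v)$ for $0<a\le1$.

Since $q_F'=-1/k$, the function $q_F(v)-q_F(av)$ is nonincreasing in $v$. After subtracting its mean, its integral over $[0,b]$ is therefore nonnegative. That is, $C(b)\ge\{C(ab)-bC(a)\}/a$, which is the first inequality in (5). Reflecting $F$ replaces $C(u)$ by $C(1-u)$ and gives the second.

**Part 2.** Let $I=\phi\circ\Phi^{-1}$, so that $C=\kappa I$. Bobkov's (1997a) inequality states that $I(\mathbb Ef)\le\mathbb E\sqrt{I(f)^2+\|\nabla f\|^2}$ for smooth $f:\mathbb R^p\to[0,1]$ under the standard Gaussian law.

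Let $g:\mathbb R^p\to[0,1]$ be smooth and nondecreasing, with bounded gradient. Apply the inequality to $f(x)=g(\nu+\Sigma^{1/2}x)$. The triangle inequality gives $\|\nabla f\|\le\sum_j\sqrt{\Sigma_{jj}}\,\partial_jg$. With Gaussian integration by parts,

$$\operatorname{Cov}(g,\beta^\top Z)=\sum_j(\Sigma\beta)_j\,\mathbb E\partial_jg\ \ge\ \kappa\sum_j\sqrt{\Sigma_{jj}}\,\mathbb E\partial_jg\ \ge\ \kappa\{I(\mathbb Eg)-\mathbb EI(g)\}.$$

For increasing $A$, let $g$ be the convolution of $1_A$ with a Gaussian kernel whose bandwidth tends to zero. Dominated convergence gives $\operatorname{Cov}(1_A,\beta^\top Z)\ge\kappa I(\mu(A))$. Half-spaces in the coordinate that defines $\kappa$ give equality.

**Part 3.** By (7), $J=C$ and (1),

$$\theta\ge\int_0^\infty C(Q_0(w>t))\,dt=\Theta(F,\rho_V)\ge\Theta(F,\rho).$$

For attainment, take the model and coordinate $j$ whose half-spaces attain $J$ above. Let $w(z)=\rho'(S(z_j))$, where $S$ is the survival function of that coordinate. The level sets of $w$ are such half-spaces and $\rho_V=\rho$. So both inequalities are equalities, and Lemma A.1(3) supplies a sensor. □

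### A.5 Proof of Theorem 4.1

Condition on $V_1,\dots,V_n$, on $M$, and on the researcher's randomization. Write $w_i=w(V_i)$. By Assumption 5 and Bayes' rule, the assignment vector has probabilities proportional to

$$1\Big\{\sum_id_i=n_1\Big\}\prod_{i:\,d_i=1}w_i. \tag{8}$$

We show that under any law of this form, every deterministic blind ranking has an expected value of $\Psi$ no larger than the ranking by decreasing weight.

**1. Fixed rankings.** Suppose unit $i$ is ranked above unit $i'$ while $w_i\le w_{i'}$. Condition on the other assignments. Exchanging the two units matters only if exactly one of them is treated. In that event, the exchange raises the probability that the higher rank holds the treated unit from $w_i/(w_i+w_{i'})$ to $w_{i'}/(w_i+w_{i'})$. So the exchange weakly raises $\mathbb E\Psi$. Finitely many exchanges sort the ranking, and the order among equal weights is irrelevant.

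**2. Adaptive rankings.** We use induction on the number of units, the case of one unit being trivial. Suppose the first step gives rank $k$ to unit $i$. Given $D_i=d$, the remaining assignments have a law of the form (8) with total $n_1-d$. With $x_k=d$ fixed, $\Psi$ is $\preceq$-nondecreasing in the remaining coordinates.

By the induction hypothesis, the continuation does no better than placing the remaining units in the remaining ranks by decreasing weight. This placement is the same for both values of $d$. The blind ranking therefore does no better than a fixed ranking, and step 1 applies. □

### A.6 Proof of Theorem 4.2

Massart (1990) shows that the empirical distribution function of $N$ independent draws is uniformly within $\epsilon$ of the true one, except with probability at most $2e^{-2N\epsilon^2}$. For each $\varepsilon_k$ in Algorithm 1, this probability is $\alpha/3$.

**Part 1.** Consider first the ideal ranking. With independent uniforms $\xi_i$, define

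$$T_i=Q_0(w>w_i)+\xi_i\,Q_0(w=w_i).$$

The ideal ranking sorts the $T_i$ in increasing order. They are uniform among controls. Among treated units they have distribution function $\rho_V$, by the Neyman–Pearson lemma.

Let $T_{(j)}$ be the $j$th smallest control value. With probability at least $1-2\alpha/3$, for all $1\le j\le n_0$,

$$|T_{(j)}-j/n_0|\le\varepsilon_0,\qquad|\hat\rho(j)-\rho_V(T_{(j)})|\le\varepsilon_1. \tag{9}$$

For $j=\lfloor n_0(u-\varepsilon_0)\rfloor\ge1$, this gives $T_{(j)}\le u$, and so $\hat\rho(j)-\varepsilon_1\le\rho_V(u)$. Since also $\rho_V(u)\ge u$, we obtain $\underline\rho\le\rho_V$ on $[0,1]$.

Each $\hat\rho(j)$ is $\preceq$-nondecreasing in the rank sequence. Hence so is the indicator that $\underline\rho\le\rho_V$ fails. By Theorem 4.1, the failure probability is at most $2\alpha/3$ for every blind ranking.

Suppose that $\underline\rho\le\rho_V$ and $\sup|\hat S-S_F|\le\varepsilon_s$, which has probability at least $1-\alpha$. Taking $u=S_F(y)$ in the infimum gives $L_1\le\Theta(F,\rho_V)$. Since $\psi(x)=\int(x-t)_+\,d\psi'(t)$, identity (6) gives $L_2\le\mathbb E_0\psi(w)$. In the respective settings, these quantities are at most $\theta$, by (2), Theorem 3.3(3) and Theorem 3.2 applied with $R=V$.

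**Part 2.** Define $T_i$ as above, using the score and $P_0$ in place of $w$ and $Q_0$. Let $\rho_s(u)=\mathbb E_0[\ell\,1\{T\le u\}]$ be its distribution function among treated units, extended by zero for $u<0$. This function is nondecreasing and $\Lambda$-Lipschitz.

Let $\tau^*$ be the most powerful test of size $u$, and let $\tau_s=1\{T\le u\}$. Since $\tau_s$ maximizes $\mathbb E_0[s\tau]$ among tests of size $u$,

$$\rho(u)-\rho_s(u)=\mathbb E_0[(\ell-s)(\tau^*-\tau_s)]+\mathbb E_0[s(\tau^*-\tau_s)]\le\mathbb E_0|s-\ell|.$$

With probability at least $1-\alpha$, (9) holds with $\rho_s$ in place of $\rho_V$, and $\sup|\hat S-S_F|\le\varepsilon_s$. On this event,

$$\underline\rho(u)\ge\rho_s(u-2\varepsilon_0-1/n_0)-2\varepsilon_1\ge\rho(u)-\delta.$$

The integrand of $L_2$ is nonnegative and at least $\mathbb E_0(\ell-t)_+-\delta$. Also, $\mathbb E_0(\ell-t)_+=0$ for $t\ge\Lambda$. Hence $L_2\ge\mathbb E_0\psi(\ell)-\psi'(\Lambda)\delta$.

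Finally, $\rho(u)-u$ is $\Lambda$-Lipschitz, and every $u$ in the infimum defining $L_1$ is within $2\varepsilon_s$ of $S_F(y)$. The integrand of $L_1$ is therefore nonnegative and at least $\rho(S_F(y))-S_F(y)-\delta-2\Lambda\varepsilon_s$. Integrating over the interval that supports $F$ completes the proof. □
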